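# A Short Proof of the Conic Reformulation for Location and Capacity Planning with M/G/1 Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the design of a network of M/G/1 facilities whose service rates are continuous decisions and whose service-time variances depend on those rates. Ahmadi-Javid, Berman, and Hoseinpour (2018) reformulated the problem as a mixed-integer second-order cone program whenever the variance constraints are conic representable. They also showed that location-scale service times meet this condition. We derive the first result from one chain of inequalities, without intermediate models or optimality arguments. We derive the second from the fact that a log-convex sequence has nondecreasing ratios. When this sequence starts at the arrival rate, it gives a reformulation for all location-scale service times that needs no big-M linearization. The proof also shows how the big-M constants and the closed facilities must be treated for the original program to be exact.

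**Keywords:** Service system design; Congested facility location; M/G/1 queues; Mixed-integer second-order cone programming; Log-convex sequences.

# 1 Introduction

This paper is concerned with service networks in which congestion is weighed against the cost of capacity. A planner opens facilities, gives each a service rate, and assigns demand zones to them. Each open facility is a single-server queue with Poisson arrivals, and its waiting cost is a non-convex function of the decisions.

Much of the literature chooses the rates from a finite list. Elhedhli (2006) did so for M/M/1 facilities, and Vidyarthi and Jayaswal (2014) for M/G/1 facilities. Ahmadi-Javid and Hoseinpour (2017) and Góez and Anjos (2019) wrote such models as Mixed-Integer Second-Order Cone Programs (MISOCPs). Continuous rates were studied by Castillo et al. (2009) for exponential service times. More recently, Blanco and Martínez-Antón (2026) gave conic models of content delivery networks with exponential and hyperexponential service times.

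The closest work is Ahmadi-Javid, Berman, and Hoseinpour (2018), cited below as ABH and always in its arXiv version. There the rate is continuous and the variance is a general function of it. Their main result, Theorem 1, gives an explicit MISOCP whenever the variance constraints are Second-Order Cone (SOC) representable. Their Proposition 1 verifies this hypothesis for location-scale service times. We know of no other proof of these results.

The argument of ABH is elementary, but it has several stages. It adds three families of non-convex equations to the model. Two are relaxed by monotonicity of the objective, and the third is linearized exactly. For location-scale service times, it then builds a binary tower of cones for each power of the mean service time, following Ben-Tal and Nemirovski (2001).

Our contributions are the following:

1- We prove the theorem of ABH, for the same program and every SOC-representable variance function, by the single chain (17). The proof uses no intermediate model, no monotonicity of the waiting-time formula, and only one direction of the linearization (Theorem 1).

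2- We replace all the towers by one log-convex sequence (Lemma 1 and Proposition 1).

3- For location-scale service times, we remove the linearization altogether. The resulting MISOCP has no big-M constants, and its number of auxiliary variables does not depend on the number of zones (Proposition 2).

4- We correct two details of the printed statement, which concern the big-M constants and the closed facilities (Remark 1).

The program in Theorem 1 and the meaning of its variables are due to ABH. Its ingredients are older. Squaring the binary assignment variables appears in Ahmadi-Javid and Hoseinpour (2017), the linear constraints are those of McCormick (1976), and the conic form of a hyperbolic constraint is standard (Lobo et al., 1998). Lemma 1 is a classical fact. Representing powers by midpoint inequalities of this kind is also known; see Blanco and Martínez-Antón (2023). The scaling in Proposition 2 is in the spirit of perspective reformulations (Günlük and Linderoth, 2010).

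Section 2 states the model, Section 3 proves the main results, Section 4 gives the smaller MISOCP, and Section 5 concludes. Appendix A recalls the conic notions that we use, and Appendix B contains two examples.

# 2 Problem statement and mathematical model

Let $I$ and $J$ be finite nonempty sets of candidate Service Facilities (SFs) and demand zones. Zone $j$ generates Poisson demand at rate $\lambda_j>0$. The decision variables are:

- $x_i$, which is 1 if SF $i$ is open and 0 otherwise;
- $y_{ij}$, which is 1 if SF $i$ serves zone $j$ and 0 otherwise;
- $\mu_i\ge0$, the service rate of SF $i$.

The arrival rate at SF $i$ is $\Lambda_i=\sum_{j\in J}\lambda_jy_{ij}$. At rate $\mu$, the service time of this SF has mean $1/\mu$ and variance $v_i(\mu)$. The function $v_i$ is nonnegative and is finite for $\mu>0$. We allow $v_i(0)=+\infty$, as happens for exponential service times, where $v_i(\mu)=\mu^{-2}$.

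Let $ec_i$, $sc_i$, $wc_i$, and $tc_{ij}$ be nonnegative opening, service, waiting, and travel costs. The model is

$$\min\ \sum_{i\in I}\Big(ec_ix_i+sc_i\mu_i+wc_i\,WT_i(\Lambda_i,\mu_i)+\sum_{j\in J}tc_{ij}\lambda_jy_{ij}\Big)\tag{1}$$

s.t.

$$\sum_{i\in I}y_{ij}=1\qquad j\in J\tag{2}$$

$$y_{ij}\le x_i\qquad i\in I,\ j\in J\tag{3}$$

$$\Lambda_i\le\mu_i\qquad i\in I\tag{4}$$

$$m_ix_i\le\mu_i\le M_ix_i\qquad i\in I\tag{5}$$

$$x_i,\ y_{ij}\in\{0,1\}\qquad i\in I,\ j\in J.\tag{6}$$

Here $0\le m_i\le M_i\le+\infty$, and the upper bound in (5) is omitted when $M_i=+\infty$. The waiting term is given by the Pollaczek–Khinchine formula (Gross et al., 2008):

$$WT_i(\Lambda,\mu)=r+\frac{r^2+\Lambda^2v_i(\mu)}{2(1-r)},\qquad r=\frac{\Lambda}{\mu},\qquad 0<\Lambda<\mu.\tag{7}$$

We put $r=WT_i=0$ when $\Lambda=0$, and $WT_i=+\infty$ when $0<\Lambda=\mu$.

A *design* is a solution of (2)–(6) at which every $WT_i$ is finite. An SF is *idle* if $\Lambda_i=0$. We call a program a *reformulation* of (1)–(6) if its variables include $(x,y,\mu)$ and it has two properties:

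**(R1)** In every feasible solution, $(x,y,\mu)$ is a design whose cost (1) is at most the objective value of that solution.

**(R2)** Every design with $x_i=\mu_i=0$ at all idle SFs extends to a feasible solution whose objective value equals its cost (1).

Resetting $x_i=\mu_i=0$ at an idle SF preserves (2)–(6) and does not raise the cost. A reformulation therefore has the same optimal value as the model, and an optimal solution of either one yields an optimal solution of the other.

# 3 MISOCP reformulation

This section first proves the general theorem and then verifies its hypothesis for location-scale service times. For constants $c_i\ge0$, write

$$\hat\mu_i=\mu_i+c_i(1-x_i).$$

Thus $\hat\mu_i=\mu_i$ at every open SF. The choice $c_i=0$ gives exactly the program of ABH, and Remark 1 explains when $c_i>0$ is needed.

**Theorem 1.** Suppose that each inequality $v_i(\mu)\le\sigma^2$, in the nonnegative variables $\mu$ and $\sigma$, is SOC-representable. By affine substitution, so are the constraints

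$$v_i(\hat\mu_i)\le\sigma_i^2\qquad i\in I.\tag{8}$$

Then the following MISOCP is a reformulation of (1)–(6):

$$\min\ \sum_{i\in I}\Big(ec_ix_i+sc_i\mu_i+wc_i(t_i+\rho_i)+\sum_{j\in J}tc_{ij}\lambda_jy_{ij}\Big)\tag{9}$$

s.t. (2)–(6), (8),

$$\sigma_i-(1-y_{ij})Q_i\le u_{ij}\le\sigma_i\qquad i\in I,\ j\in J\tag{10}$$

$$0\le u_{ij}\le y_{ij}Q_i\qquad i\in I,\ j\in J\tag{11}$$

$$\Big\|\Big(\big(2\sqrt{\lambda_j}\,y_{ij}\big)_{j\in J},\ \rho_i-\mu_i\Big)\Big\|\le\rho_i+\mu_i\qquad i\in I\tag{12}$$

$$\Big\|\Big(2\rho_i,\ 2\sum_{j\in J}\lambda_ju_{ij},\ 2-2\rho_i-t_i\Big)\Big\|\le2-2\rho_i+t_i\qquad i\in I\tag{13}$$

$$\sigma_i,\ \rho_i,\ t_i\ge0\qquad i\in I.\tag{14}$$

Here $Q_i$ is any finite constant such that

$$\sqrt{v_i(\mu)}\le Q_i\quad\text{for }\mu=c_i\text{ and for }m_i'\le\mu\le M_i,\tag{15}$$

where $m_i'=\max\{m_i,\min_{j\in J}\lambda_j\}$.

**Proof.** The objectives (1) and (9) differ only in $WT_i$ and $t_i+\rho_i$, so we fix an SF and omit its index. Put $q=\sum_j\lambda_ju_j$. By (A.1) and $y_j^2=y_j$, constraints (12) and (13) are equivalent, for $\mu,\rho,t\ge0$, to

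$$\Lambda\le\rho\mu,\qquad\rho^2+q^2\le2(1-\rho)t.\tag{16}$$

(The second inequality implies the sign condition $1-\rho\ge0$ in (A.1).)

For (R1), take a feasible solution. If $\Lambda=0$, then $WT=0\le t+\rho$. Otherwise $x=1$ and $\hat\mu=\mu$. The left inequalities in (10) and (11) give $u_j\ge\sigma y_j$, so $q\ge\Lambda\sqrt{v(\mu)}$ by (8). Since $r=\Lambda/\mu\le\rho$,

$$0<r^2+\Lambda^2v(\mu)\ \le\ \rho^2+q^2\ \le\ 2(1-\rho)t\ \le\ 2(1-r)t.\tag{17}$$

Hence $r<1$, and (7) gives $WT\le t+r\le t+\rho$.

For (R2), take a design as described there and set

$$\sigma=\sqrt{v(\hat\mu)},\qquad u_j=\sigma y_j,\qquad\rho=r,\qquad t=WT-r.$$

We have $\hat\mu=c$ if the SF is idle, and $m'\le\hat\mu=\mu\le M$ otherwise. Thus $\sigma\le Q$ by (15), which gives (10) and (11). Constraints (8) and (16) hold with equality, (14) holds, and $t+\rho=WT$. ∎

**Remark 1.** ABH take $c_i=0$. They describe $Q_i$ as an upper bound for $\sigma_i$ and require $Q_i>\sup\{v_i(\mu):m_i'\le\mu\le M_i\}$. Condition (15) spells out the upper-bound requirement. If this supremum and $v_i(0)$ are finite, every sufficiently large $Q_i$ satisfies both conditions, and Theorem 1 with $c_i=0$ is their theorem.

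The proof also describes the program for arbitrary constants. Constraints (10) and (11) imply $\sigma_i\le Q_i$. Conversely, the construction for (R2) extends every design with $v_i(\hat\mu_i)\le Q_i^2$. The program is therefore the model (1)–(6) with the additional constraints $v_i(\hat\mu_i)\le Q_i^2$. Two corrections follow, both illustrated in Appendix B.

- The printed inequality for $Q_i$ does not suffice by itself, because $Q_i$ must bound the standard deviation rather than the variance.
- If $v_i(0)=+\infty$ and $M_i<+\infty$, the choice $c_i=0$ forces SF $i$ to be open. Any $c_i>0$, with $Q_i$ as in (15), removes this defect.

**Remark 2.** The proof of (R1) does not use the right inequalities in (10) and (11), so they may be deleted. The comparison of $WT_i$ with $t_i+\rho_i$ does not use the objective. Hence a service-level constraint $WT_i\le w_i$ can be imposed as $t_i+\rho_i\le w_i$.

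We now turn to the hypothesis of Theorem 1. In the location-scale model of ABH, the service time is

$$S_i=\frac1{\mu_i}+\sum_{l=0}^{L_i}\mu_i^{-l}\delta_{i,l}\,\varepsilon_{i,l},$$

where the $\delta_{i,l}\ge0$ are constants and the $\varepsilon_{i,l}$ are independent with mean 0 and variance 1. Its variance function is

$$v_i(\mu)=\sum_{l=0}^{L_i}\delta_{i,l}^2\,\mu^{-2l},\tag{18}$$

with $v_i(0)$ defined as the limit. The next lemma handles all the powers in (18) at once.

**Lemma 1.** Let $L\ge1$, and let $\mu,z_0,\dots,z_L$ be nonnegative with $z_0>0$. If

$$z_0\le\mu z_1,\qquad z_l^2\le z_{l-1}z_{l+1}\quad(1\le l<L),\tag{19}$$

then $\mu>0$ and $z_l\ge z_0\mu^{-l}$ for all $l$. For $\mu>0$, the sequence $z_l=z_0\mu^{-l}$ satisfies (19) with equality.

**Proof.** The inequalities successively force $\mu,z_1,\dots,z_L$ to be positive. They then say that

$$\frac1\mu\le\frac{z_1}{z_0}\le\frac{z_2}{z_1}\le\dots\le\frac{z_L}{z_{L-1}}.$$

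Multiplying the first $l$ of the ratios $z_{k+1}/z_k$ gives $z_l/z_0\ge\mu^{-l}$. The last claim follows by substitution. ∎

**Proposition 1.** The variance functions (18) satisfy the hypothesis of Theorem 1.

**Proof.** Omit the index $i$. If $v$ is constant, the constraint is $\delta_0\le\sigma$. Otherwise $L\ge1$ and $v(0)=+\infty$. By Lemma 1, $v(\mu)\le\sigma^2$ holds if and only if there are nonnegative $z_0,\dots,z_L$ satisfying (19) and

$$z_0=1,\qquad\|(\delta_0z_0,\dots,\delta_Lz_L)\|\le\sigma.\tag{20}$$

With $z_0=1$, each inequality in (19) is an SOC constraint by (A.1). ∎

ABH also mention terms with negative $l$ in (18). These are handled in the same way by a second log-convex sequence whose first two terms are $1$ and $\mu$.

# 4 Simplified MISOCP for location-scale service times

The variables $u_{ij}$ in Section 3 serve only to multiply the standard deviation by $\Lambda_i$. For the variance functions (18), Lemma 1 performs this multiplication if the sequence starts at $\Lambda_i$ instead of 1. Its next term is then the utilization $\rho_i$, which is already in the program. By adding a zero coefficient if necessary, we assume $L_i\ge1$.

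**Proposition 2.** For the variance functions (18), the following MISOCP is a reformulation of (1)–(6): minimize (9) subject to (2)–(6), (12), and

$$z_{i,0}=\Lambda_i,\qquad z_{i,1}=\rho_i\qquad i\in I\tag{21}$$

$$z_{i,l}^2\le z_{i,l-1}z_{i,l+1}\qquad i\in I,\ 1\le l<L_i\tag{22}$$

$$\rho_i^2+\sum_{l=0}^{L_i}\delta_{i,l}^2z_{i,l}^2\le2(1-\rho_i)t_i\qquad i\in I\tag{23}$$

$$t_i\ge0,\qquad z_{i,l}\ge0\qquad i\in I,\ 0\le l\le L_i.\tag{24}$$

**Proof.** Constraints (22) and (23) are SOC constraints by (A.1). Fix an SF and put $q=\|(\delta_0z_0,\dots,\delta_Lz_L)\|$, so that (12) and (23) become (16).

For (R1), the case $\Lambda=0$ is again immediate. If $\Lambda>0$, then (16), (21), and (22) give (19). Lemma 1 yields $z_l\ge\Lambda\mu^{-l}$, and so $q\ge\Lambda\sqrt{v(\mu)}$. The chain (17) now gives $WT\le t+\rho$.

For (R2), take any design and set $\rho=r$, $t=WT-r$, and $z_l=\Lambda\mu^{-l}$, with all $z_l=0$ if $\Lambda=0$. Then (16), (21), and (22) hold with equality, (24) holds, and $t+\rho=WT$. ∎

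**Remark 3.** For $L_i=1$, this is Proposition 2 of ABH. For larger $L_i$, they use the general program (9)–(14), with $|J|$ variables $u_{ij}$ and $4|J|$ linear inequalities per SF.

After the substitutions (21), the program above has $L_i+1$ auxiliary variables and $L_i+1$ cones per SF, and it needs neither $Q_i$ nor $c_i$. The largest instances in ABH have 30 SFs, 200 zones, and $L_i=2$. For these, 6,000 variables and 24,000 inequalities disappear, and 90 auxiliary variables and 90 cones remain.

# 5 Concluding remarks

This paper reduces the conic reformulation of the M/G/1 location and capacity problem to two observations. The inequality $\rho^2+q^2\le2(1-\rho)t$ remains true when $\rho$ and $q$ are lowered to their physical values, and a log-convex sequence dominates the geometric sequence with the same first two terms. For a general variance function, the gain is a shorter proof for the program of ABH. For location-scale service times, the program itself also becomes smaller.

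We have not compared continuous relaxations or running times, and a numerical study of Proposition 2 would be a natural next step. Both reformulations rely on $y_{ij}^2=y_{ij}$, so they do not cover models in which a zone is split among several SFs.

# Appendix A. Preliminaries

An SOC constraint bounds the Euclidean norm of an affine map by an affine function. A set is SOC-representable if it is a projection of the solution set of finitely many linear and SOC constraints. This property is preserved under affine substitution. An MISOCP minimizes a linear function under such constraints, with some variables required to be integers.

For a vector $a$ and real numbers $\alpha$ and $\beta$,

$$\|(2a,\ \alpha-\beta)\|\le\alpha+\beta\quad\Longleftrightarrow\quad\|a\|^2\le\alpha\beta,\ \ \alpha\ge0,\ \ \beta\ge0.\tag{A.1}$$

Indeed, the left side says that $\alpha+\beta\ge0$ and $4\|a\|^2\le(\alpha+\beta)^2-(\alpha-\beta)^2=4\alpha\beta$. Two numbers with nonnegative sum and product are both nonnegative.

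# Appendix B. Two examples on the choice of constants

Both examples have one zone with $\lambda=1$, and $m_i=M_i=2$ for all SFs.

**Example 1.** Take one SF with $v\equiv1/4$, and let $Q=1/3$. Then $Q>\sup v$, and opening the SF is a design with $WT=1$. However, (8) requires $\sigma\ge1/2$, while (10) and (11) require $\sigma\le1/3$. The program is infeasible.

**Example 2.** Take two SFs with $v_i(\mu)=\mu^{-2}$ and $ec_i=wc_i=1$, and let all other costs be zero. Opening one SF is optimal and costs 2. With $c_i=0$, constraint (8) excludes $\mu_i=0$, so (5) opens both SFs. Every feasible solution then has objective value at least 3, whatever the constants $Q_i$ are. With $c_i=2$ and $Q_i=1/2$, Theorem 1 gives the correct value 2.
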